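# The Observation Horizon of Minimal Latent Directed Information Polytrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many time steps must be recorded to learn a minimal latent directed information polytree. We consider positive, time-homogeneous, first-order Markov systems with $m$ observed processes and at most $q$ states per process, which meet the recovery conditions of Etesami, Kiyavash, and Coleman (2016) on long enough windows. For each fixed $q\ge3$, the worst-case number of steps is $\Theta(q^m)$ for methods that use pairwise laws, and it exceeds $(q-1)^{m-6}$ for every method. With sixteen states, exponentially many steps are needed even on single-rooted trees of bounded degree with a constant information gap. With sixteen states and all probabilities multiples of $1/1024$, the total amount of data needed is doubly exponential in $m$. In contrast, for binary processes on a single-rooted tree, sibling resemblance always holds, and $\log_2m+O(1)$ steps are necessary and sufficient.

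## 1 Introduction

A directed information graph records which processes of a stochastic system drive which others. When some processes are hidden, both their number and their connections have to be inferred from the rest. Etesami, Kiyavash, and Coleman (2016), henceforth EKC, solve this problem for polytrees by using time delays. For each ordered pair of observed processes, they find the first time at which one becomes dependent on the other, and they reconstruct the polytree from these times.

Their data are $N$ independent trajectories of length $n$. They bound $N$ in terms of $n$ and an information gap $\rho^*$, but they take $n$ as given. If $n$ is too small, no value of $N$ helps. Every hidden node has an observed descendant within $\log_2m$ edges, so one might expect about $\log_2m$ steps to suffice for first-order Markov systems.

The main contribution of this article is to show that the required length, which we call the *horizon*, is exponential in $m$ in the worst case as soon as processes may have three states. The lower bounds hold even for a learner that is given exact probabilities. For fixed $q\ge3$, the algorithm of EKC needs the shortest worst-case horizon of any pairwise method, up to a constant factor. Using the full joint law can reduce the base of the exponential from $q$ to no less than $q-1$. We also prove that the logarithmic expectation is correct for binary processes on single-rooted trees.

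Section 2 reviews earlier work, and section 3 defines the model. Section 4 bounds the horizon of polytrees. Section 5 treats single-rooted trees and sample complexity, and section 6 treats binary processes. We conclude in section 7. The longer proofs are in the appendices.

## 2 Related Work

Latent trees of random variables with well-conditioned edges can be assembled from groups of nearby observed nodes (Erdős, Steel, Székely, & Warnow, 1999; Choi, Tan, Anandkumar, & Willsky, 2011). We borrow this locality idea in section 6, and section 5 shows that it can fail for processes.

Polytrees with hidden nodes have also been reconstructed from independence statements (Sepehr & Materassi, 2019) and from small induced subnetworks (Huber & St. John, 2026). These works take the local information as input, whereas we ask how long it takes to appear. Salehkaleybar, Etesami, Kiyavash, and Zhang (2018) use delays to recover latent structure in linear autoregressive models.

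The closest results on window length concern hidden Markov models with $Q$ states. A window linear in $Q$ determines the output law, by a span argument from the theory of probabilistic automata (Paz, 1971). Our lemma 3 adapts this argument to independence. Huang, Ge, Kakade, and Dahleh (2016) show that $O(\log Q)$ steps suffice generically. They also give a parity example, adapted from hardness results such as that of Mossel and Roch (2006), that needs order $Q$ steps. Sharan, Kakade, Liang, and Valiant (2017) prove further window and sample lower bounds for parameter estimation.

These lower bounds are about a single large hidden chain. Here the chain must factor over a polytree into small nodes, every transition must be noisy, and every hidden node must be visible through two children. Moreover, the two indistinguishable systems must have different graphs.

Section 5 combines two classical ideas. Small automata can jointly count to exponentially large numbers (see, e.g., Kozen, 1977), and a fair sign hides whatever it multiplies (Shannon, 1949). Section 6 is a counterpart for processes of the theorem of Becker, Geiger, and Meek (2000) that positive binary Markov trees are faithful.

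## 3 Preliminary

**3.1 Markov Systems on Polytrees.** We use the same letter for a node and its process, and write $a^t=(a_1,\dots,a_t)$. Polytrees are compared up to relabeling of hidden nodes. Information is measured in nats.

**Definition 1.** *A $q$-state system on a polytree assigns to each node a process with at most $q$ values, as follows.*

1. *The values at time 1 are independent.*
2. *Given the past, the values at time $t+1$ are independent. Each is drawn from a fixed kernel whose arguments are the values of the node and its parents at time $t$.*
3. *All initial and transition probabilities are positive, and each kernel depends on every parent.*

Such a system is positive and strictly causal, and the polytree is its directed information graph.

We count a node among its own ancestors. Two nodes with a common ancestor have a unique lowest one. Let $d(a,b)$ be the length of the path from that ancestor to $a$, and let $d(a,b)=-1$ if there is none.

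**3.2 The Recovery Conditions.** We recall four notions from EKC.

- A system is *minimal* if no hidden process can be marginalized out so as to leave a strictly causal law whose graph is a forest. In a minimal system, every hidden node has at least two children (their lemma 2).
- It has *sibling resemblance* at length $n$ if, for distinct children $a,b$ of a node $p$ and all $s\le n$, the inequality $I(a^s;p^n)>0$ implies $I(a_s;b^n\mid a^{s-1})>0$.
- A *discrepancy* is a function $\gamma(a,b)$ that is negative exactly when $a$ and $b$ have no common ancestor. Otherwise, for fixed $a$, it depends only on the lowest common ancestor. It is zero when that ancestor is $a$, and it increases strictly as the ancestor moves up a directed path. The function $d$ is an example.
- The *directed measure* $\gamma_n(a,b)$ is $-1$ if $a^n$ and $b^n$ are independent. Otherwise it is the largest $s\ge0$ for which $a^s$ is independent of $b^n$.

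If every hidden node has at least two children, the values of any discrepancy on the observed nodes determine the polytree (their theorem 4). Their algorithm applies this to $\gamma_n$. Their sample bound involves the gap
$$\rho^*=\min_{a\ne b}I\big(a^{\gamma_n(a,b)+1};b^n\big),$$
where $a,b$ range over observed nodes. We use $\rho^*$ only for single-rooted trees.

**Definition 2.** *A system is admissible if, for all sufficiently large $n$, it is minimal, it has sibling resemblance, and $\gamma_n$ agrees with a discrepancy on the observed nodes.*

EKC derive the third property from the first two. We verify all three directly in the admissible examples below. Those lower bounds therefore concern systems on which their algorithm eventually succeeds.

**Definition 3.** *The horizon $H(m,q)$ is the least $n$ such that, among admissible $q$-state systems with $m$ observed nodes, the joint law of the observed processes at times $1,\dots,n$ determines the polytree. The pairwise horizon $H_2(m,q)$ is defined in the same way from the laws of all pairs of observed processes.*

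**3.3 Two Basic Properties.**

**Lemma 1.** *Nodes without a common ancestor are independent. For any other pair, $a^{d(a,b)}$ is independent of $b$.*

**Proof.** Generate each variable from the previous time step and private noise. Then $a^s$ uses only the noise of nodes that have a directed path to $a$ of length less than $s$. In either case, none of the nodes used is an ancestor of $b$. ∎

**Lemma 2.** *Let $a,b$ be distinct children of $p$.*

1. *The resemblance condition is vacuous at $s=1$. It holds at $s\ge2$, in both directions, if $a_s$ and $b_s$ are dependent given $(a^{s-1},b^{s-1})$.*
2. *Suppose that for some $s$, $a_s$ and $b_s$ are dependent given the past of all processes other than $p$. Then marginalizing out $p$ destroys strict causality.*

**Proof.** Part 1 follows from lemma 1 and the chain rule inequality $I(a_s;b^n\mid a^{s-1})\ge I(a_s;b_s\mid a^{s-1},b^{s-1})$. Part 2 is the definition of strict causality. ∎

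## 4 The Horizon of Latent Polytrees

**Theorem 1.** *For $q\ge3$ and $m\ge7$,*
$$(q-1)^{m-6}<H(m,q)\le H_2(m,q),\qquad q^{m-6}<H_2(m,q)\le3q^{m+1}.$$
*The upper bound holds for all $m,q\ge2$ and is achieved by the directed measure.*

**Proof.** See appendices A and B.

For the upper bound, a pair of observed nodes and their ancestors form a Markov chain with $Q\le q^{m+1}$ states. Comparing the joint law of the pair with the product of its marginals by the standard argument would give a window of order $Q^2$. The next lemma avoids the square.

**Lemma 3.** *Let $a_t$ and $b_t$ be fixed functions of the state of a time-homogeneous Markov chain with $Q$ states and any initial law.*

1. *If $a^{2Q-1}$ and $b^{2Q-1}$ are independent, then $a$ and $b$ are independent.*
2. *If $a^s$ is independent of $b^{s+Q-1}$, then it is independent of $b$.*

**Proof.** See appendix A.

For the lower bounds, we multiply the influence of one edge by a function of many hidden chains. The mean of this function is zero for exponentially many steps. Its higher moments could still reveal the edge, and so could its correlations with the other children of those chains. The construction cancels both.

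## 5 Single-Rooted Trees and Sample Complexity

The example behind theorem 1 has a node with many parents and a large transition table, and its dependences are weak. None of these features is needed for an exponential horizon.

**Theorem 2.** *Let $r\ge3$, $q=4(r+1)$, $m\ge4$, and $0<\delta<1$. There are two admissible $q$-state systems on different single-rooted trees, each with $m$ observed leaves and exactly two children at every other node, such that:*

1. *Their observed laws at times $1,\dots,n$ coincide for $n\le r^{m-3}$.*
2. *For every $n$, these laws are within total variation distance $n(1-\delta)^{r^{m-4}}$.*
3. *If $\delta$ is small enough, depending on $m$ and $r$, then $\rho^*\ge1/10$ for all large $n$.*
4. *If $\delta=1/2$, all initial and transition probabilities are multiples of $1/(64q)$.*

**Proof.** See appendix C.

The trees contain a cascade of counters, and they can be told apart only when the last counter overflows. Positivity forces occasional faults, which can cause an early overflow. We make every fault attach a fair sign to the next carry, and this sign erases exactly the information that an early overflow would reveal.

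By part 3, no function of the alphabet size, the Markov order, the degree, and $\rho^*$ alone bounds the horizon. Parts 2 and 4 give a bound on the total amount of data.

**Corollary 1.** *Let $r\ge3$, $q=4(r+1)$, $m\ge4$, and let $D$ be a multiple of $64q$. Consider the admissible $q$-state systems with $m$ observed nodes whose initial and transition probabilities are multiples of $1/D$. Let $M$ be the least value of $Nn$ for which some estimator recovers the polytree of each such system, with probability at least $2/3$, from $N$ independent trajectories of length $n$. Then*
$$\tfrac13\,2^{\,r^{m-4}}\le M\le\exp\!\big(O(m\,q^{m+1}\log D)\big).$$

**Proof.** An estimator that succeeds on both systems of theorem 2 with $\delta=1/2$ needs their sample laws to be at total variation distance at least $1/3$. That distance is at most $Nn\,2^{-r^{m-4}}$.

For the upper bound, take $n=3q^{m+1}$. An observed pair has at most $m+1$ ancestors (appendix A). Hence each trajectory of the pair has a probability that is a multiple of $\theta=D^{-(m+1)n}$. By Hoeffding's inequality and a union bound, $N=\lceil2\theta^{-2}\log(6m^2q^{2n})\rceil$ samples estimate all these probabilities with error less than $\theta/2$, with probability at least $2/3$. Rounding gives the exact pairwise laws, and theorem 1 applies. ∎

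Thus $\log\log M=\Theta(m)$ for fixed $q$ and $D$. This does not conflict with the sample bounds of EKC, which are stated in terms of $n$ and $\rho^*$.

## 6 Binary Processes

**Theorem 3.** *Consider two-state systems on single-rooted trees with $m$ observed nodes, in which every hidden node has at least two children.*

1. *Every such system has sibling resemblance at every length.*
2. *For distinct nodes, $a^s$ and $b^t$ are dependent if and only if $s>d(a,b)$ and $t>d(b,a)$.*
3. *The pairwise observed laws on the first $\lfloor\log_2m\rfloor+2$ steps determine the tree within this class.*
4. *For $m\ge4$, the joint observed law on the first $\lfloor\log_2m\rfloor-1$ steps does not always determine it.*

**Proof.** See appendix D.

No faithfulness or genericity is assumed. On single-rooted trees, therefore, passing from two states to sixteen raises the horizon from about $\log_2m$ to more than $3^{m-3}$.

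## 7 Conclusion

Time delays identify admissible Markov polytrees, but the wait can be exponential, and no other statistic avoids this. Our lower bounds are worst-case results that rely on exact cancellations, and they say nothing about generic parameters.

We have not determined where the base of $H(m,q)$ lies between $q-1$ and $q$. We have also not determined the horizon for binary polytrees with several roots, or for single-rooted trees with $3\le q\le15$.

## Appendix A: Proof of Lemma 3 and the Upper Bound in Theorem 1

**Proof of Lemma 3.** Call the chain $Z$. For words $\alpha,\beta$ of equal length $t\ge0$, write $P(\alpha,\beta)$, $P(\alpha)$, and $P(\beta)$ for the joint and marginal probabilities that $a^t=\alpha$ and $b^t=\beta$. Define the row vector
$$x(\alpha,\beta)=\mathbb P(a^t=\alpha,\ b^t=\beta,\ Z_{t+1}=\cdot\,),$$
and put $y(\alpha)=\sum_\beta x(\alpha,\beta)$ and $z(\beta)=\sum_\alpha x(\alpha,\beta)$. Define the column vectors
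$$\eta(\alpha)=\mathbb P(a^t=\alpha\mid Z_1=\cdot\,),\qquad \zeta(\beta)=\mathbb P(b^t=\beta\mid Z_1=\cdot\,).$$
Then $P(\alpha\alpha')=y(\alpha)\eta(\alpha')$ and $P(\beta\beta')=z(\beta)\zeta(\beta')$.

The span of the vectors $\eta(\alpha)$ with $|\alpha|=t$ is nondecreasing in $t$, as one sees by summing over the last letter. Each span is obtained from the previous one by the same linear maps, so the sequence is constant after its first repetition. It starts in dimension one. Hence the words of length $Q-1$ span all the vectors $\eta$, and likewise all the vectors $\zeta$. Similarly, the vectors $x(\alpha,\beta)$ for words of length at most $Q-1$ span all the vectors $x$.

For part 2, take $|\alpha|=|\beta|=s$. By hypothesis, $x(\alpha,\beta)-P(\alpha)z(\beta)$ annihilates every $\zeta(\beta')$ with $|\beta'|=Q-1$. It therefore annihilates every $\zeta(\beta')$, which is the claim.

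For part 1, take $|\alpha|=|\beta|=Q$, and write $x(\alpha,\beta)=\sum_ic_i\,x(\alpha_i,\beta_i)$ using shorter words. For all $\alpha',\beta'$ of equal length,
$$P(\alpha\alpha',\beta\beta')=\sum_ic_i\,P(\alpha_i\alpha',\beta_i\beta').\tag{A.1}$$
If $|\alpha'|=|\beta'|=Q-1$, every probability here factors by hypothesis, so
$$P(\alpha\alpha')P(\beta\beta')=\sum_ic_i\,P(\alpha_i\alpha')P(\beta_i\beta').\tag{A.2}$$
Both sides of equation A.2 are bilinear in $\eta(\alpha')$ and $\zeta(\beta')$, so it holds for all $\alpha',\beta'$. Subtract it from equation A.1. The difference between the joint law and the product law at any length $t\ge Q$ is then a linear combination of such differences at shorter lengths. By induction, it vanishes. ∎

**The upper bound.** Suppose there are $k$ hidden nodes, and $m'$ observed nodes that have children. Counting edges gives $m+k-1\ge2k+m'$, so at most $m-1$ nodes have children. Two observed nodes $a,b$ thus have at most $m+1$ ancestors in total. These form a Markov chain with $Q\le q^{m+1}$ states.

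If $a$ and $b$ are independent, then $\gamma_n(a,b)=-1$ for all $n$. Otherwise, let $s$ be least such that $a^s$ is dependent on $b$. By lemma 3, $s\le2Q-1$, and $a^s$ is dependent on $b^{s+Q-1}$. Hence $\gamma_n(a,b)=s-1$ for all $n\ge3Q$.

So $\gamma_n$ is constant for $n\ge3q^{m+1}$. By admissibility it agrees with a discrepancy, which determines the polytree. ∎

## Appendix B: Proof of the Lower Bounds in Theorem 1

Let $k=m-6$. The construction has a *plain* version, used for $H_2$, and a *split* version, used for $H$. Put $p=q$ in the first and $p=q-1$ in the second, and let $R=p^k$.

For small $A,B$, let $\mathcal L(A,B)$ be the law on $\{-1,0,1\}$ with
$$\mathbb P(0)=\frac{1-B}2,\qquad \mathbb P(\pm1)=\frac{1+B}4\pm\frac A2.$$
Let $\tau(x)=2x^2-1$. Under this law $\mathbb Ex=A$ and $\mathbb E\tau(x)=B$. Note that $\tau(x)^2=1$ and $x\tau(x)=x$.

**B.1 The Roots.** There are $k+3$ independent roots.

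*The clocks $c_1,\dots,c_k$.* Take symmetric stochastic $p\times p$ matrices whose eigenvalues other than 1 are small and positive, so that all entries are positive. Choose the eigenvalues so that the $R$ products of one eigenvalue from each matrix are distinct. Choose positive initial laws with no zero coordinate in the eigenbases.

By the Vandermonde determinant, the laws of the product chain $c$ at times $1,\dots,R$ are linearly independent. So there is a function $G$ with
$$\mathbb EG(c_t)=0\quad(t<R),\qquad \mathbb EG(c_R)=1.\tag{B.1}$$

In the plain version, let $\beta$ be the indicator of the first state of a clock. In the split version, replace that state by two copies, chosen by a fresh fair sign at every visit. Let $\beta$ equal this sign on the two copies and zero elsewhere, and let $G$ ignore the signs. Each clock has $q$ states in both versions. Put
$$J(c)=1+\frac1{2k}\sum_j\beta(c_j)>0.$$

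*The root $f$.* It has three states. Define
$$\phi=(1,2,-3),\qquad\chi=(-5,4,1),\qquad\lambda=(-11,-2,13).$$
Give $f$ the positive kernel $K(x,x')=\frac13+\chi(x)\lambda(x')/300$ and the positive initial law $\nu=\frac13+\lambda/100$. Put $\psi=1/\nu$.

The entries of each of $\lambda$, $\phi$, $\chi$, and the pointwise product $\phi\chi$ sum to zero. The inner products of $\lambda$ with $\phi,\chi,\phi\chi$ are $-54,60,0$. Therefore
$$K\phi=-\tfrac9{50}\chi,\qquad K\chi=\tfrac15\chi,\qquad K(\phi\chi)=0.$$
It follows that
$$\mathbb E\phi(f_t)\ne0\ \text{ for all }t,\qquad\operatorname{Cov}(\phi(f_1),\psi(f_1))=-3\,\mathbb E\phi(f_1)\ne0.\tag{B.2}$$
Also, for every finite set $S$ of at least two times,
$$\mathbb E\prod_{t\in S}\phi(f_t)=\mathbb E\Big[\psi(f_1)\prod_{t\in S}\phi(f_t)\Big]=0.\tag{B.3}$$
To see this, let $t$ be the second largest element of $S$. Given $f^t$, the product of the last two factors has a mean proportional to $(\phi\chi)(f_t)$. If $t\ge2$, this has conditional mean zero given $f^{t-1}$. If $t=1$, use the fact that both $\nu$ and $\nu\psi=1$ are orthogonal to $\phi\chi$.

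*The root $e$.* Its values are independent over time, with law $\mathcal L(1/4,0)$ at time 1 and $\mathcal L(0,0)$ afterward.

*The root $u$.* It is a stationary symmetric $\pm1$ Markov chain with one-step correlation $1/2$.

**B.2 The Other Nodes.** Each remaining node starts from $\mathcal L(0,0)$. At time $t+1$ it is drawn from $\mathcal L(\epsilon A,\epsilon B)$, where $A$ and $B$ are evaluated at time $t$ and $\epsilon>0$ is small.

| Node | $A$ | $B$ |
|---|---|---|
| $g$ | $\phi(f)G(c)$ | $\phi(f)J(c)$ |
| $w$ | $\phi(f)$ | $\psi(f)e+\tau(e)$ |
| $\ell_j$, $1\le j\le k$ | $0$ | $\beta(c_j)$ |
| $y$ | $0$ | $\tau(e)$ |
| $z,z'$ | $0$ | $\tau(w)$ |
| $v$ | $ug$ | $\tau(g)$ |
| $v'$ | $0$ | $\tau(g)$ |

The graph is connected, with $2k+10$ nodes and $2k+9$ edges, so it is a polytree. The $m$ observed nodes are $\ell_1,\dots,\ell_k,y,z,z',u,v,v'$. The second system is obtained by exchanging the labels $v$ and $v'$. It has the edge $u\to v'$ in place of $u\to v$.

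**B.3 Equality of the Laws.** Let the *null system* be obtained by setting $A=0$ for $v$. It is symmetric in $v$ and $v'$. So it suffices to show that, up to time $R$, our system has the same observed law as the null system in the split version, and the same pairwise laws in the plain version.

Condition on $u$ and the hidden processes, and expand the product of the kernels of the observed nodes under consideration. The process $u$ is independent of the hidden processes. Hence the difference between the two probabilities of any observed trajectory is a linear combination of terms
$$\mathbb E\Big[\prod_{t\in S}g_t\cdot\Phi\cdot\prod_{(j,t)\in I}\beta(c_{j,t})\Big].$$
Here $S\subseteq\{1,\dots,R-1\}$ is nonempty, $\Phi$ is a function of the paths $\tau(g),\tau(w),\tau(e)$, and the factors indexed by the set $I$ come from the leaves $\ell_j$.

Given the roots, all the variables $g_t,w_t$ are independent. Average over them, using $g\tau(g)=g$. The result is zero if $1\in S$. Otherwise it is a linear combination of terms
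$$\mathbb E\Big[\prod_{t\in S_1}\phi(f_t)G(c_t)\prod_{t\in S_2}\phi(f_t)J(c_t)\prod_{t\in S_3}\psi(f_t)e_t\cdot\Phi'\cdot\prod_{(j,t)\in I}\beta(c_{j,t})\Big],$$
where $S_1=S-1$, the set $S_2$ is disjoint from $S_1$, and $\Phi'$ is a function of the path $\tau(e)$.

This expectation factors over $e$, $f$, and $c$. The factor for $e$ vanishes unless $S_3\subseteq\{1\}$, because $e_t$ is symmetric for $t\ge2$. By equation B.3, the factor for $f$ then vanishes unless $S_2$ is empty and $S_1$ is a single time $t_0<R$. The factor for $c$ is then
$$\mathbb E\Big[G(c_{t_0})\prod_{(j,t)\in I}\beta(c_{j,t})\Big].$$
If $I$ is empty, this is zero by equation B.1. In the split version it is also zero when $I$ is nonempty, because the signs are fair and independent of everything else in the product. This proves the claim for the split version.

In the plain version, only pairs containing $v$ can differ from the null system. Among these, $I$ can be nonempty only for a pair $(v,\ell_j)$. For that pair $u$ is averaged out, so each surviving term carries the factor $\mathbb Eu_{t_0+1}=0$.

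**B.4 Admissibility.** Each hidden node has exactly two children, and there are no other siblings. For each such pair, the table below gives two statistics at time $t+1$. Given the state at time $t$, they are independent, with means $\epsilon F$ and $\epsilon F'$. The functions $F,F'$ are read from section B.2, and the parent is their only common argument.

The last column is the covariance of $F$ and $F'$ over the parent, with their other arguments fixed. It is computed at $\epsilon=0$, where all processes are independent.

| Parent | Statistics | Covariance |
|---|---|---|
| $c_j$ | $\tau(\ell_j),\ \tau(g)$ | $\phi(f_t)\operatorname{Var}\beta(c_{j,t})/(2k)$ |
| $f$ | $\tau(g),\ w$ | $J(c_t)\operatorname{Var}\phi(f_t)$ |
| $e$ | $\tau(w),\ \tau(y)$ | $1+\psi(f_t)\,\mathbb Ee_t$ |
| $w$ | $\tau(z),\ \tau(z')$ | $1$ |
| $g$ | $\tau(v),\ \tau(v')$ | $1$ |

Every entry is nowhere zero and, using equation B.2, has nonzero mean. At $t=1$ the table is valid for every $\epsilon$, so part 2 of lemma 2 gives minimality.

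Now fix $t$ and values of the two siblings up to time $t$. The conditional covariance of their statistics, divided by $\epsilon^2$, is a rational function of $\epsilon$. Its value at zero is the mean of the table entry, so it has finitely many zeros. Choose a small $\epsilon>0$ outside the countable union of these zero sets. Part 1 of lemma 2 then gives sibling resemblance at every length.

It remains to compute the directed measure. Up to replacing $v$ by $v'$ or $z$ by $z'$, the observed pairs with a common ancestor, other than $(u,v)$, are
$$(v,v'),\quad(z,z'),\quad(v,\ell_j),\quad(z,y),\quad(v,z).$$
For each such pair $(a,b)$, consider the covariance of $\tau(a_{d(a,b)+1})$ and $\tau(b_{d(b,a)+1})$. For the first four, it is a power of $\epsilon$ times the mean of a table entry at $t=1$. For the last, it is
$$\epsilon^4\,\mathbb EJ(c_t)\;\mathbb Ee_t\,\operatorname{Cov}(\phi(f_t),\psi(f_t))\quad\text{at }t=1,$$
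which is nonzero by equation B.2. With lemma 1, this gives $\gamma_n=d$ on these pairs for $n\ge3$.

Finally, $\mathbb Eu_1=0$ and
$$\mathbb E[u_1v_{R+2}]=\epsilon^2\,2^{-R}\,\mathbb E\phi(f_R)\ne0.$$
So for $n\ge R+2$ we have $\gamma_n(u,v)=0$ and $\gamma_n(v,u)\ge1$. Since $u$ is a root whose only child is the leaf $v$, changing $d(v,u)$ to any positive number leaves a discrepancy. Both systems are therefore admissible. ∎

## Appendix C: Proof of Theorem 2

**C.1 The Construction.** Let $k=m-3$. Take a hidden path $h_1\to\dots\to h_k$. For $j<k$, give $h_j$ an observed child $\ell_j$. Give $h_k$ two hidden children $g,g'$. The observed children of $g$ are $a,b$, and those of $g'$ are $a',b'$. The second system is obtained by exchanging the labels $b$ and $b'$.

Bits take the values $\pm1$. A *noisy copy* of a bit equals that bit, except that with probability $\delta$ it is *refreshed* to a fair sign. Every copy takes one time step, and all random choices are independent. Bits start as fair signs unless stated otherwise.

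*The path.* The state of $h_j$ consists of a count in $\{0,\dots,r\}$, a sign, and a *beacon* bit. This gives $q$ states. The beacons of $h_1$ are independent fair bits. The beacons of $h_{j+1}$ and $\ell_j$ are noisy copies of the beacon of $h_j$, and $\ell_j$ has no other component.

We say that $h_j$ *pulses* when its count is $r$. A fictitious node $h_0$ pulses with sign $+1$ at every time $t\ge1$.

At each time, including time 1, $h_j$ suffers a *fault* with probability $\delta$. Its count and sign are then drawn uniformly. Without a fault, they start at $(0,+1)$ and are updated from time $t$ to time $t+1$ in two stages:

1. If $h_j$ pulses at time $t$, reset them to $(0,+1)$.
2. If $h_{j-1}$ pulses at time $t$, add one to the count and multiply the sign by the sign of that pulse.

*The nodes $g,g'$.* The state of $g$ consists of two bits $x,y$ and two independent noisy copies of the beacon of $h_k$. This gives $16\le q$ states. The new values of $x,y$ are independent noisy copies of the coordinates of
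$$\begin{cases}(x,y)&\text{if }h_k\text{ does not pulse},\\(x,\sigma x)&\text{if }h_k\text{ pulses with sign }\sigma\text{ and beacon }+1,\\(\sigma y,y)&\text{if }h_k\text{ pulses with sign }\sigma\text{ and beacon }-1.\end{cases}$$
The leaf $a$ holds noisy copies of $x$ and of the first beacon of $g$. The leaf $b$ holds noisy copies of $y$ and of the second beacon. The nodes $g',a',b'$ follow the same rules, with bits $x',y'$.

All probabilities are positive, and every node depends on its parent. For $\delta=1/2$, the denominators divide $4q$ or $256$. This proves part 4.

**C.2 Clean Pulses.** Call all pulses of $h_0$ *clean*. Consider a pulse of $h_j$ at time $t$, and let $t'$ be the time of its previous pulse, or $0$ if there is none. Call the pulse *clean* if $h_j$ has no fault in $(t',t]$ and all pulses of $h_{j-1}$ in $[t',t-1]$ are clean. In that case there are exactly $r$ such pulses of $h_{j-1}$, and the last is at time $t-1$.

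*Claim 1. Clean pulses of $h_j$ occur at times at least $r^j$, and any two are at least $r^j$ apart.*

This holds for $j=0$. A clean pulse of $h_j$ is preceded by $r$ clean pulses of $h_{j-1}$, which gives the first assertion by induction. If $h_j$ has clean pulses at times $s<t$, then $h_{j-1}$ has one at $s-1$ and at least $r$ more in $[s,t-1]$. This gives the second.

In particular, a clean pulse of $h_k$ has $t-t'\ge r^{k-1}$, so it requires that $h_k$ had no fault in the last $r^{k-1}$ steps. Let $E_n$ be the event that $h_k$ has a clean pulse by time $n$. Then
$$\mathbb P(E_n)=0\ \text{ for }n\le r^k,\qquad\mathbb P(E_n)\le n(1-\delta)^{r^{k-1}}\ \text{ for all }n.\tag{C.1}$$
The case $n=r^k$ is included because the $r$th clean pulse of $h_{k-1}$ occurs at time at least $r^k$, and $h_k$ responds one step later.

Let $\mathcal G$ be generated by the fault indicators, counts, and beacons of $h_1,\dots,h_k$. It determines which pulses are clean.

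*Claim 2. Given $\mathcal G$, the signs of the pulses of $h_j$ are independent. Clean pulses have sign $+1$, and all others have fair signs.*

Counts and beacons do not depend on signs. So, given $\mathcal G$, the signs drawn at faults are independent and fair.

If $h_j$ has no fault in $(t',t]$, the sign of its pulse at $t$ is the product of the signs of the pulses of $h_{j-1}$ in $[t',t-1]$. If its last fault in that interval is at $t''$, the sign is the one drawn at $t''$ times those of the pulses of $h_{j-1}$ in $[t'',t-1]$. By induction, the signs of different pulses of $h_j$ are products over disjoint sets of fault signs. The set is empty exactly when the pulse is clean. This proves the claim.

**C.3 Proof of Parts 1 and 2.** Condition on $\mathcal G$, and suppose that $E_n$ does not occur. By claim 2, $(x,y,x',y')$ is then a Markov chain up to time $n$, with a uniform initial law. Before the copying noise is applied, each step does one of the following:

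- It changes nothing.
- It keeps $(x,x')$ and draws $(y,y')$ uniformly subject to $yy'=xx'$.
- It keeps $(y,y')$ and draws $(x,x')$ uniformly subject to $xx'=yy'$.

Each of these operations, and the noise, commutes with exchanging $y$ and $y'$. The four beacon processes of $g,g'$ are conditionally independent and identically distributed. They, the leaves $\ell_j$, and the chain $(x,y,x',y')$ are conditionally independent.

Hence the conditional observed law is invariant under exchanging $b$ and $b'$. The total variation distance between the two systems is therefore at most $\mathbb P(E_n)$, and equation C.1 gives both parts.

**C.4 The Directed Measure and Part 3.** Suppose that the lowest common ancestor of two leaves is some $h_j$, at distances $i$ and $i'$. Their beacons at times $i+1$ and $i'+1$ are fair bits with correlation $(1-\delta)^{i+i'}$.

The only other pairs are $(a,b)$ and $(a',b')$, which behave alike. Without faults, $h_k$ first pulses at time $T=r^k+k$. Consider the copy of $x$ in $a_2$ and the copy of $y$ in $b_{T+2}$. Both are fair, by the symmetry $(x,y)\mapsto(-x,-y)$.

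Given $\mathcal G$ and the positions of all refreshes, each of these two bits is a product of members of one family of independent fair signs. Their conditional correlation is thus $0$ or $1$. It is $1$ if no fault or refresh occurs up to time $T+2$ and the beacon of $h_k$ at time $T$ is $+1$. This event has positive probability, which tends to $1/2$ as $\delta\to0$. The same argument, with beacon $-1$, applies to $b_2$ and $a_{T+2}$.

With lemma 1, we obtain $\gamma_n=d$ on the observed nodes for $n\ge T+2$. By Pinsker's inequality, two fair bits with correlation $\kappa$ have mutual information at least $\kappa^2/2$. So $\rho^*\ge1/8-o(1)$ as $\delta\to0$, uniformly in $n\ge T+2$. This proves part 3.

**C.5 Resemblance and Minimality.** Given the state at time $s-1$, the beacons of the two children of $h_j$ at time $s$ are independent. Both have mean $(1-\delta)$ times the beacon of $h_j$ at time $s-1$. By positivity, that beacon has positive variance given any finite part of the other processes. Both parts of lemma 2 therefore apply to these siblings.

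For the siblings $a,b$ and $s\ge3$, condition on $a_{s-1},b_{s-1}$ and on the whole system up to time $s-2$. The beacons of $a_s$ and $b_s$ are then independent, each with mean $(1-\delta)^2$ times the beacon of $h_k$ at time $s-2$. Their covariance given $(a^{s-1},b^{s-1})$ is thus positive, and lemma 2 applies.

For $s=2$ and $n\ge T+2$, section C.4 and lemma 1 give
$$I(a_2;b^n\mid a_1)=I(a^2;b^n)>0,$$
and likewise with $a$ and $b$ exchanged. So sibling resemblance holds for all large $n$.

Finally, condition on all processes except $g$ up to time 2. Work on the event, of positive probability, that $h_k$ pulses at time 1 with sign and beacon $+1$. The copy of $x$ in $a_3$ and the copy of $y$ in $b_3$ then have covariance $(1-\delta)^4$ times the conditional variance of $x_1$, which is positive. By lemma 2, $g$ cannot be removed, and neither can $g'$. Both systems are admissible. ∎

## Appendix D: Proof of Theorem 3

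**Lemma 4.** *Let $K(x'\mid x,y)$ be a positive kernel on binary variables that depends on $y$, and let $x_1$ have a positive law. For every $t$, the resulting channel from $y^t$ to $x^{t+1}$ is injective on signed measures.*

**Proof.** Let $V_t^i$ be the span of the functions
$$y^t\mapsto\prod_{s\le t}K(x_{s+1}\mid x_s,y_s)$$
over all paths with $x_{t+1}=i$. We must show that $V_t^0+V_t^1$ contains every function of $y^t$. Put $k_{ij}=K(j\mid i,\cdot)\in\mathbb R^2$. Then $V_0^0=V_0^1=\mathbb R$, and
$$V_{t+1}^j=V_t^0\otimes k_{0j}+V_t^1\otimes k_{1j}.$$

Suppose that $K$ depends on $y$ in both states $i$. Then $k_{i0}$ and $k_{i1}=1-k_{i0}$ span $\mathbb R^2$ for each $i$. So $V_{t+1}^0+V_{t+1}^1=(V_t^0+V_t^1)\otimes\mathbb R^2$, and induction applies.

Otherwise $K$ depends on $y$ in only one state, say $i=1$. For each $j$, the function $k_{0j}$ is a nonzero constant and $k_{1j}$ is not constant, so they span $\mathbb R^2$. By induction, each of $V_t^0$ and $V_t^1$ is the whole space. ∎

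**Part 1.** Let $a,b$ be siblings with parent $p$, and let $2\le s\le n$. Choose a value of $a^s$ for which $K(a_s\mid a_{s-1},\cdot)$ is not constant. By positivity, the signed measure
$$p^{n-1}\mapsto\mathbb P(a^s,p^{n-1})-\mathbb P(a_s\mid a^{s-1})\,\mathbb P(a^{s-1},p^{n-1})$$
is nonzero. The siblings have no other parents, so $a^s$ and $b^n$ are independent given $p^{n-1}$. The image of this measure under the channel to $b^n$ is therefore the same expression with $b^n$ in place of $p^{n-1}$. It is nonzero by lemma 4, so $I(a_s;b^n\mid a^{s-1})>0$.

**Part 2.** Necessity follows from lemma 1. For sufficiency, let $h$ be the lowest common ancestor. Given $h_1$, the segments $a^{d(a,b)+1}$ and $b^{d(b,a)+1}$ are independent. Applying lemma 4 along each path shows that the conditional law of each segment differs for the two values of $h_1$. Their joint law minus the product of their marginals is a positive multiple of the tensor product of these two differences. It is therefore nonzero.

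**Part 3.** Let $L=\lfloor\log_2m\rfloor$. Every node is an ancestor of an observed node at distance at most $L$. Otherwise it would have at least $2^{L+1}>m$ disjoint subtrees below it, each containing an observed leaf.

Extend the tree by an infinite hidden path above the root. For observed $a$ and $0\le i\le L+1$, let $(a,i)$ denote the node $i$ steps above $a$. Then
$$(a,i)=(b,j)\quad\Longleftrightarrow\quad i-d(a,b)=j-d(b,a)\ge0.$$
By part 2, the first $L+2$ steps show whether both $d(a,b)$ and $d(b,a)$ are at most $L+1$, and they give both values when this is so. They therefore decide all these equalities.

Identify equal nodes, and draw the edges $(a,i+1)\to(a,i)$ for $i\le L$. The result is the original tree with a hidden path above its root. Deleting the hidden nodes that have one child removes that path.

**Part 4.** Take a complete binary tree of depth $L$ with hidden internal nodes and observed leaves. Attach the remaining $m-2^L$ observed leaves to nodes at depth $L-1$. Let the root consist of independent fair bits, and let every other node be a noisy copy of its parent.

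Up to time $L-1$, the leaves use only the noise of nodes at depth at least 2. Exchanging two subtrees that are rooted at depth 2 and have different parents therefore changes the tree without changing the observed law on these steps. ∎
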